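# Sign Inconsistency of the $C_p$-Tuned Lasso in Gaussian Regression with General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection by the Lasso when it is tuned, over its whole path, by the residual sum of squares plus $a\sigma^2$ times the model size. The choice $a=2$ gives Mallows' $C_p$, or Stein's unbiased risk estimate. We assume Gaussian errors, linearly independent important covariates, and at least one superfluous covariate outside their span. We prove that the important variables and their signs are recovered with probability at most $1-e^{-2a}/110$, for every sample size, dimension, design and coefficient vector. For $a\ge 1/2$ the bound improves to $\Pr(\chi^2_1\le a)$, about $0.843$ for $C_p$, if the important covariates are orthogonal to the others, and also for any fixed design in the limit of strong signals. This constant is best possible. Sign inconsistency extends to AIC and generalized cross validation if their variance estimates stay below a fixed multiple of $\sigma^2$ with probability tending to one. The Lars behaves differently: on certain standardized designs with many covariates, it is sign consistent when tuned by $C_p$.

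**Keywords:** $C_p$, generalized cross validation, Lars, Lasso, sign consistency, variable selection

## 1 Introduction

The Lasso of Tibshirani (1996) estimates regression coefficients and selects variables in one operation. Under an irrepresentable condition on the design and a lower bound on the nonzero coefficients, a suitable deterministic penalty recovers the important variables with their signs (Zhao & Yu 2006, Wainwright 2009). In applications the penalty is chosen from the data, usually by minimizing an estimate of prediction error. The number of selected variables is unbiased for the degrees of freedom of the Lasso (Zou, Hastie & Tibshirani 2007), so $C_p$, AIC and generalized cross validation (GCV) are all available for this purpose. We ask whether any design allows them to find the true model consistently.

Let
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=(x_1,\dots,x_d)$ is fixed and $d$ may exceed $n$. Write $S=\{j:\beta_j\ne0\}$ and $s=|S|$. Our standing assumption is

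**(A)** The columns of $X_S$ are linearly independent, and some column of $X$ lies outside their span.

We allow $S=\emptyset$, and the columns need not be standardized. An estimator is *sign consistent* along a sequence of such problems if $\Pr(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\to1$, where $\operatorname{sign}0=0$.

Leng, Lin & Wahba (2006) proved that the Lasso, the Lars and Forward Stagewise regression are inconsistent selectors when tuned by the true squared loss. They treated orthogonal designs and designs with two covariates, and expected the conclusion to hold in general. Meinshausen & Bühlmann (2006) and Lyu, Tai, Kolar & Aragam (2024) obtained inconsistency results for prediction oracles in Gaussian graphical models. These tuning rules depend on unknown parameters. Among rules computed from the data, Ishwaran (2004) and Stine (2004) explained why $C_p$ overfits along the Lars path in orthogonal designs. With $d$ fixed, Wang, Li & Tsai (2007) showed that GCV overfits for the SCAD, and Choudhury & Das (2025) showed that the $K$-fold cross-validated Lasso is not selection consistent.

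For least squares subset selection, the inconsistency of $C_p$ is classical (Nishii 1984). Adding one fixed superfluous variable to the true model lowers the residual sum of squares by $\sigma^2\chi_1^2$. This argument is unavailable for the Lasso. The enlarged model need not be on the path, its coefficients are shrunk, and many variables may enter before the fit improves appreciably. We show that for the Lars this last effect can make $C_p$ consistent.

Our main result, Theorem 4.1, is that this never happens for the Lasso. Under (A), the probability that $C_p$ recovers $\operatorname{sign}\beta$ is at most an absolute constant smaller than one. Theorem 3.1 gives the best constant, $\Pr(\chi_1^2\le2)$, up to an explicit remainder that vanishes for strong signals. Both are finite sample results. Their proofs compare the Gaussian measure of a set of residual vectors with that of the responses producing them, which avoids following the path knot by knot.

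Section 2 describes the procedures and their geometry. Section 3 starts from an example and derives the sharp constant. Section 4 proves the bound for arbitrary coefficients, and treats unknown variance and recovery without signs. Section 5 concerns the Lars, and Section 6 discusses what remains open.

## 2 The Lasso, the Lars and the $C_p$ criterion

A *Lasso solution* is a minimizer of
$$\tfrac12\|y-Xb\|^2+\lambda\|b\|_1$$
for some $\lambda>0$. Let $RSS(b)=\|y-Xb\|^2$, and let $k(b)$ count the nonzero entries of $b$. For $a>0$, the tuned estimate $\hat\beta$ minimizes
$$RSS(b)+a\sigma^2k(b) \tag{2.1}$$
over all Lasso solutions. When solutions are not unique, (2.1) favours a sparsest one, whose size is unbiased for the degrees of freedom (Dossal et al. 2013). If the infimum is only approached as $\lambda\downarrow0$, we take a limiting least squares solution. By (A), such a solution has support $S$ with probability zero.

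Let $E_a$ be the event that some Lasso solution $b$ has $\operatorname{sign}b=\operatorname{sign}\beta$ and that every Lasso solution $b'$ satisfies
$$RSS(b')\ge RSS(b)\ \text{ if }k(b')\le s,\qquad RSS(b')\ge RSS(b)-a\sigma^2\ \text{ if }k(b')=s+1 .$$
Sign recovery by (2.1) implies $E_a$ almost surely, so it suffices to bound $\Pr(E_a)$.

In the proofs we take $\sigma=1$. We also replace $y$ by its projection on the column space of $X$, which changes every $RSS$ by the same amount. In that space define the polytope
$$K=\{u:\ |\langle x_j,u\rangle|\le1,\ j=1,\dots,d\}.$$
A vector $b$ is a Lasso solution at $\lambda$ exactly when $r=y-Xb$ satisfies
$$r\in\lambda K,\qquad \langle x_j,r\rangle=\lambda\operatorname{sign}b_j\ \text{ whenever }b_j\neq0. \tag{2.2}$$
The residual $r$ is the projection of $y$ on $\lambda K$ (Tibshirani & Taylor 2012). If $r/\lambda$ lies in the relative interior of a face $F$ of $K$, then $y-r$ lies in the normal cone $N_F$. This cone is generated by the signed columns whose constraints are tight on $F$. By Carathéodory's theorem,
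$$\text{some Lasso solution at }\lambda\text{ has at most }\dim N_F\text{ nonzero entries.} \tag{2.3}$$

The Lars (Efron, Hastie, Johnstone & Tibshirani 2004) can be described with the same polytope. Let $\lambda=\|X^Tr\|_\infty$, $t=1/\lambda$ and $u=tr$. Starting from $u=0$ and an empty active set $\mathcal A$, the point $u$ moves with velocity
$$du/dt=(I-P_{\mathcal A})y, \tag{2.4}$$
where $P_{\mathcal A}$ projects on the span of the active columns. When $u$ is about to violate constraint $j$, that index joins $\mathcal A$ permanently. Ties are resolved by steps of length zero. Step $k$ is the stretch with $|\mathcal A|=k$, and $RSS_k$ is the residual sum of squares at its end. Tuning the Lars by (2.1) means minimizing $RSS_k+a\sigma^2k$.

We next locate the true model on the Lasso path. Write the column space as $V\oplus W$, where $V$ is spanned by $X_S$ and $W\perp V$. By (A), $m=\dim W\ge1$. Decompose $y=w+z$ accordingly. Then $z$ is independent of $w$ and has the standard Gaussian law $\gamma$ on $W$.

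Let $\zeta=\operatorname{sign}\beta_S$, $G=X_S^TX_S$ and $v=X_SG^{-1}\zeta$. Let $\tilde\beta=G^{-1}X_S^Tw$ be the least squares estimate in the true model. Define
$$\Lambda=\{\lambda>0:\ \operatorname{sign}(\tilde\beta-\lambda G^{-1}\zeta)=\zeta\},\qquad C=\{p\in W:\ v+p\in K\},$$
$$\ell(z)=\inf\{\lambda>0:\ z\in\lambda C\},\qquad RSS_*(z)=\|z\|^2+\ell(z)^2\|v\|^2 .$$
The set $\Lambda$ is an open interval determined by $w$, and $C$ is a nonrandom polytope. If $S=\emptyset$, then $v=0$ and $\Lambda=(0,\infty)$. By (2.2), a solution with the correct signs exists at $\lambda$ if and only if
$$\lambda\in\Lambda\quad\text{and}\quad z\in\lambda C. \tag{2.5}$$
Its coefficients on $S$ are $\tilde\beta-\lambda G^{-1}\zeta$, and its residual is $\lambda v+z$.

Given $w$, call $z$ *rejected* if at least one of the following holds:

1. $\ell(z)\notin\Lambda$;
2. some Lasso solution $b$ has $k(b)\le s$ and $RSS(b)<RSS_*(z)$;
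3. some Lasso solution $b$ has $k(b)\le s+1$ and $RSS(b)<RSS_*(z)-a$.

**Lemma 2.1.** *If $0$ is not interior to $C$ in $W$, then $\Pr(E_a\mid w)\le1/2$. Otherwise $E_a$ fails for every rejected $z\ne0$.*

*Proof.* In the first case all the sets $\lambda C$ lie in one closed half-space through the origin, and (2.5) gives the bound.

In the second case $z\in\lambda C$ means $\lambda\ge\ell(z)$. Suppose that $E_a$ holds through a solution $b$ at $\lambda$, and that $S\neq\emptyset$. If $\lambda>\ell(z)$, a slightly smaller penalty still satisfies (2.5) and has smaller $RSS$. Hence $\ell(z)=\lambda\in\Lambda$ and $RSS(b)=RSS_*(z)$. When $S=\emptyset$, the relations $\ell(z)\in\Lambda$ and $RSS(b)=RSS_*(z)$ are immediate. The definition of $E_a$ now excludes all three conditions. □

Below, $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\phi$ is the standard normal density in the relevant dimension.

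## 3 A simple example and the sharp constant

Let $s\ge2$, let $x_1,\dots,x_s,x_0$ be orthonormal, and take $d=s+1$ with
$$x_{s+1}=\cos\alpha\,(x_1-x_2)/\sqrt2+\sin\alpha\;x_0,\qquad 0<\alpha\le\pi/2.$$
Suppose $\beta_1,\dots,\beta_s>0$. Then $v=x_1+\dots+x_s$ is orthogonal to $x_{s+1}$, so
$$\ell(z)=\|z\|\sin\alpha,\qquad RSS_*(z)=(1+s\sin^2\alpha)\|z\|^2.$$
Let $\min_{i\le s}\beta_i\to\infty$. Then $\Pr(\ell(z)\in\Lambda)\to1$, and the smallest $RSS$ among vectors with $b_i\le0$ for some $i\le s$ diverges. The remaining competitors of the true model have $s+1$ variables, and their $RSS$ decreases to zero along the path. The probability of sign recovery therefore tends to
$$\Pr\{(1+s\sin^2\alpha)\chi_1^2\le a\},$$
which approaches $\Pr(\chi^2_1\le a)$ as $\alpha\to0$. The same value is attained exactly when $d=1$ and $\beta=0$.

For strong signals, no design does better. To state this, write $x_j=X_Sc_j+\tilde x_j$ with $\tilde x_j\in W$ for $j\notin S$. For $i\in S$ put
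$$g_i=(G^{-1})_{ii},\qquad \omega_i=\max_{j:\ \tilde x_j\ne0}|(c_j)_i|/\|\tilde x_j\| .$$
Adding one such column to the true model raises the variance of the $i$th least squares coefficient from $\sigma^2g_i$ to at most $\sigma^2(g_i+\omega_i^2)$. Let $b^*$ be the correctly signed Lasso solution with the smallest $\lambda$, when there is one, and set
$$R=\Pr\big(b^*\text{ exists and }|b_i^*|<\sigma\sqrt a\,\omega_i\text{ for some }i\in S\big).$$

**Theorem 3.1.** *Assume (A) and let $a\ge1/2$. Then*
$$\Pr(E_a)\le\Pr(\chi^2_1\le a)+R\,\Pr(\chi_1^2>a). \tag{3.1}$$
*The remainder has the following properties.*

*(i) $R\le\sqrt{a/(2\pi)}\sum_{i\in S}\omega_i/\sqrt{g_i}$. In particular, $R=0$ if $\beta=0$ or $X_S^TX_{S^c}=0$.*

*(ii) For fixed $X$ and $\operatorname{sign}\beta$, we have $R\to0$ as $\min_{i\in S}|\beta_i|/\sigma\to\infty$.*

*(iii) Suppose $\|x_j\|\le1$ and $|\langle x_j,v\rangle|\le1-\eta$ for all $j\notin S$, where $\eta>0$. Then $R\le d\,e^{-\kappa^2/2}$ for any $\kappa>0$ such that*
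$$|\beta_i|/\sigma\ge\kappa\big\{\sqrt{g_i}+|(G^{-1}\zeta)_i|/\eta\big\}+\sqrt a\,\omega_i\quad\text{for all }i\in S.$$

*Proof.* Put $q=\Pr(\chi_1^2>a)=2\bar\Phi(\sqrt a)$. Since $q<1/2$, Lemma 2.1 lets us assume that $0$ is interior to $C$ when proving (3.1). We construct an injective map on $W$ that multiplies Gaussian measure by $q$.

*Step 1: the map.* For $h\ge0$ define $\tau(h)>h$ by
$$\bar\Phi(\tau(h))=q\,\bar\Phi(h). \tag{3.2}$$
Then $\tau(0)=\sqrt a$ and $\tau'(h)=H(\tau(h))/H(h)$, where $H=\bar\Phi/\phi$. The formulas
$$H(x)=\int_0^\infty e^{-xu-u^2/2}du,\qquad xH(x)=\int_0^\infty e^{-u-u^2/(2x^2)}du$$
show that $H$ is strictly decreasing and $xH(x)$ is strictly increasing for $x>0$. Thus $\tau'<1$ and $\tau\tau'>h$. It follows that
$$\tau(h)-h\ \text{ decreases strictly from }\sqrt a,\qquad \tau(h)^2-h^2\ \text{ increases strictly from }a. \tag{3.3}$$

For almost every $p\in W$, the point $p/\ell(p)$ lies in the relative interior of a facet of $C$. Let $\nu$ be the outer unit normal of that facet, let $h=\langle p,\nu\rangle>0$, and set
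$$T(p)=p+\{\tau(h)-h\}\nu .$$
Then $p$ is the projection of $z=T(p)$ on $\ell(p)C$, and
$$\ell(z)>\ell(p),\qquad \|z-p\|=\tau(h)-h,\qquad \|z\|^2-\|p\|^2=\tau(h)^2-h^2. \tag{3.4}$$

*Step 2: injectivity.* Suppose $z=T(p)=T(p')$, with $\lambda'=\ell(p')\le\lambda=\ell(p)$. Let $h'$ be the value of $h$ at $p'$. Since $\lambda'C\subset\lambda C$, we have $\|z-p'\|\ge\|z-p\|$. By (3.3) and (3.4), $h'\le h$.

The two projection inequalities give
$$\langle z-p,\ p/\lambda-p'/\lambda'\rangle\ge0\ge\langle z-p',\ p/\lambda-p'/\lambda'\rangle .$$
Subtracting and applying the Cauchy–Schwarz inequality yields
$$(\|p\|-\|p'\|)(\|p\|/\lambda-\|p'\|/\lambda')\le0.$$
Both factors would be negative if $\|p\|<\|p'\|$. So $\|p'\|\le\|p\|$, and (3.3) and (3.4) give $h'\ge h$. Hence $h'=h$, and $p'$ is also a nearest point of $\lambda C$ to $z$. This forces $p'=p$.

On the cone over each facet, $T$ changes only the coordinate $h$, and $\phi(\tau)\tau'=q\phi(h)$. Together with injectivity this gives
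$$\gamma(T(A))=q\,\gamma(A)\quad\text{for every Borel set }A. \tag{3.5}$$

*Step 3: rejection.* Fix $w$. If $\Lambda$ is empty, every $z$ is rejected. Otherwise put
$$A_-=\{p:\ell(p)\le\inf\Lambda\},\qquad A_+=\{p:\ell(p)\ge\sup\Lambda\}.$$
Write $b(\lambda)=\tilde\beta-\lambda G^{-1}\zeta$. Let $A_0$ consist of the $p$ with $\ell(p)\in\Lambda$ and $|b_i(\ell(p))|\ge\sqrt a\,\omega_i$ for all $i\in S$. Let $A_1$ be the rest of $W$. By (2.5), the expectation of $\gamma(A_1)$ over $w$ is $R$.

The points of $A_-$ and of $T(A_+)$ are rejected by condition 1. Now take $p\in A_0$, and put $\lambda=\ell(p)$, $z=T(p)$ and $\rho=\|z-p\|<\sqrt a$. The facet containing $p/\lambda$ comes from some constraint $j\notin S$. After changing the sign of $x_j$ if necessary, we have $\nu=\tilde x_j/\|\tilde x_j\|$ and $\langle x_j,\lambda v+p\rangle=\lambda$. Moreover
$$w+z=X_S\Big\{b(\lambda)-\frac{\rho\,c_j}{\|\tilde x_j\|}\Big\}+\frac{\rho}{\|\tilde x_j\|}\,x_j+(\lambda v+p).$$
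The vector in braces has signs $\zeta$, and $\lambda v+p\in\lambda K$. By (2.2), this exhibits a Lasso solution with $s+1$ variables. By (3.3) and (3.4), its $RSS$ is
$$\lambda^2\|v\|^2+\|p\|^2<RSS_*(z)-a.$$
So $z$ is rejected by condition 3.

Since $T$ increases $\ell$, the set $T(A_0\cup A_+)$ is disjoint from $A_-$. By (3.5) the rejected set has measure at least
$$\gamma(A_-)+q\,\gamma(A_0\cup A_+)\ge q\{1-\gamma(A_1)\}.$$
Averaging over $w$ proves (3.1).

*Step 4: the remainder.* Whenever $b^*$ exists, $b_i^*=\tilde\beta_i-\ell(z)(G^{-1}\zeta)_i$ and $\zeta_ib^*_i>0$. Here $\tilde\beta_i\sim N(\beta_i,g_i)$ is independent of $z$. Bounding its density by $(2\pi g_i)^{-1/2}$ gives (i), and dominated convergence gives (ii).

Under the conditions of (iii), $\ell(z)\le\max_j|\langle\tilde x_j,z\rangle|/\eta$. Outside an event of probability at most $d\,e^{-\kappa^2/2}$, we have $|\langle\tilde x_j,z\rangle|\le\kappa$ for all $j\notin S$ and $|\tilde\beta_i-\beta_i|\le\kappa\sqrt{g_i}$ for all $i\in S$. These inequalities imply $|b_i^*|\ge\sqrt a\,\omega_i$. □

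The ratio of normal tails in (3.2) also appears in the spacing test of Tibshirani, Taylor, Lockhart & Tibshirani (2016), which concerns consecutive knots. The competing model found in Step 3 may instead lie arbitrarily many knots beyond the true one.

## 4 General designs with arbitrary coefficients

When coefficients are small or columns are nearly collinear, the move from $p$ to $T(p)$ may push an important coefficient through zero. The construction of Section 3 then fails. The next theorem covers this case as well.

**Theorem 4.1.** *Assume (A). For every $a>0$ and every value of $w$,*
$$\Pr(E_a\mid w)\le1-e^{-2a}/110 .$$
*In particular, the Lasso tuned by (2.1) with bounded $a$ is not sign consistent along any sequence of Gaussian linear models satisfying (A).*

By Lemma 2.1 we may assume that $0$ is interior to $C$. Fix $w$. For $z\in W$ and $\lambda>0$, write the Lasso residual and fit as
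$$r=(\lambda v+\Delta)+p,\qquad y-r=(w-\lambda v-\Delta)+\psi,$$
where $\Delta\in V$, $p\in W$ and $\psi=z-p$. Both $\psi$ and $\Delta$ vanish when (2.5) holds. We measure progress beyond the true model by
$$L=\langle z,\psi\rangle+\langle w,\Delta\rangle .$$
The first lemma shows that a large $L$ forces a large drop in $RSS$, and that a bounded $L$ limits the density ratio $\phi(p)/\phi(z)$.

**Lemma 4.1.** *Let $\lambda\in\Lambda$ and $c=-\langle w-\lambda v,\Delta\rangle$. Then $c\ge0$ and*
$$c+\|\Delta\|^2\le\langle\psi,p-p'\rangle\quad\text{for all }p'\in\lambda C. \tag{4.1}$$

*(i) If $\lambda<\ell(z)$, then $D=RSS_*(z)-\|r\|^2$ satisfies $D>0$ and $D>0.9L$.*

*(ii) Suppose $\lambda<\lambda_2<\lambda_1$, $\lambda_1\in\Lambda$, $p\in\lambda_2C$ and $1-\lambda/\lambda_2\le(1-\lambda/\lambda_1)/4$. Then*
$$\langle p,\psi\rangle\ge0,\qquad L\ge\tfrac34\langle p,\psi\rangle+\|\psi\|^2 .$$

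*Proof.* For $i\in S$ we have $\langle\zeta_ix_i,\Delta\rangle=\langle\zeta_ix_i,r\rangle-\lambda\le0$. For $\lambda'\in\Lambda$, the vector $w-\lambda'v$ is a positive combination of the $\zeta_ix_i$. Hence
$$\langle w-\lambda'v,\Delta\rangle\le0\quad\text{for all }\lambda'\in\Lambda, \tag{4.2}$$
and in particular $c\ge0$. For $p'\in\lambda C$ we have $\lambda v+p'\in\lambda K$. The projection inequality $\langle y-r,\ r-\lambda v-p'\rangle\ge0$ is then (4.1).

(i) Put $\delta=1-\lambda/\ell(z)\in(0,1)$. Taking $p'=(1-\delta)z$ in (4.1) gives
$$\|\Delta\|^2+\|\psi\|^2\le\delta\langle z,\psi\rangle. \tag{4.3}$$
The left side is positive, since otherwise $r=\lambda v+z$ and $z\in\lambda C$. Set
$$P=(1-\delta)\langle z,\psi\rangle>0,\qquad Q=\frac{\delta\lambda^2\|v\|^2}{1-\delta},\qquad \xi=\lambda\langle v,\Delta\rangle .$$
By (4.3), $\xi\le\sqrt{PQ}$. Also
$$\{\ell(z)^2-\lambda^2\}\|v\|^2=\frac{2-\delta}{1-\delta}\,Q\ge2Q.$$
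Expanding $D$ and using (4.3) again,
$$D=2\langle z,\psi\rangle-\|\psi\|^2-\|\Delta\|^2-2\xi+\{\ell(z)^2-\lambda^2\}\|v\|^2\ge(2-\delta)\langle z,\psi\rangle+2Q-2\xi .$$
Thus $D\ge2P+2Q-2\sqrt{PQ}>0$. Since $L=\langle z,\psi\rangle+\xi-c$, we also have
$$D-0.9L\ge1.1P+2Q-2.9\sqrt{PQ}>0,$$
because $2.9^2<4\times1.1\times2$.

(ii) Taking $p'=(\lambda/\lambda_2)p$ in (4.1) gives $0\le c\le(1-\lambda/\lambda_2)\langle p,\psi\rangle$. By (4.2),
$$(\lambda_1-\lambda)\langle w,\Delta\rangle=\lambda_1\langle w-\lambda v,\Delta\rangle-\lambda\langle w-\lambda_1v,\Delta\rangle\ge-\lambda_1c .$$
Hence $\langle w,\Delta\rangle\ge-\langle p,\psi\rangle/4$. Substitute this in $L=\langle p,\psi\rangle+\|\psi\|^2+\langle w,\Delta\rangle$. □

The second lemma shows that $L/\lambda$ is monotone along the path, whichever variables enter or leave. Let $\Pi$ be the projection on $K$. Let $P_V$, $P_W$ and $P_F$ be the orthogonal projections on $V$, on $W$ and on the span of $N_F$. Define
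$$J(Y)=P_W(Y-\Pi Y)+P_V\Pi Y-v .$$
This exchanges fit and residual on the subspace $V$, as in the partial inverse of Spingarn (1983). With $t=1/\lambda$ we have $J(ty)=t(\psi+\Delta)$, so
$$M(z,t):=\langle y,J(ty)\rangle=tL .$$

**Lemma 4.2.** *For each face $F$ of $K$, the map $J$ is affine on $F+N_F$, with linear part $U_F=P_WP_F+P_V(I-P_F)$. For every $y$,*
$$\langle y,U_Fy\rangle=\|U_Fy\|^2=\|U_F^Ty\|^2. \tag{4.4}$$
*The function $M$ is jointly continuous, and nondecreasing in $t$.*

*Proof.* On $F+N_F$ the map $\Pi$ is affine with linear part $I-P_F$, which gives $U_F$. The matrix
$$2U_F-I=(P_W-P_V)(2P_F-I)$$
is a product of two reflections, hence orthogonal. Expanding $\|(2U_F-I)y\|^2=\|y\|^2$, and the same identity for the transpose, gives (4.4). Finally, $\Pi$ is continuous and the finitely many polyhedra $F+N_F$ cover the space. So $M(z,\cdot)$ is continuous and piecewise affine, with slopes $\|U_Fy\|^2\ge0$. □

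*Proof of Theorem 4.1.* We stop the path when $L$ is of order $a$, and map $z$ to the vector $p$ at that moment. The range of this map will contain a set of fixed Gaussian measure. Over that set its Jacobian will be bounded, and nonzero only at rejected points.

*Step 1: a range of penalties.* The function $\gamma(\lambda C)$ increases continuously from $0$ to $1$. Choose $\lambda_3<\lambda_1$ with
$$\gamma(\lambda_3C)=\Phi(1),\qquad\gamma(\lambda_1C)=\Phi(2).$$
If the interval $\Lambda$ omits either value, then $\gamma\{z:\ell(z)\in\Lambda\}\le\Phi(2)<1-1/110$, and we are done. So assume $[\lambda_3,\lambda_1]\subset\Lambda$.

We use two classical inequalities for convex sets $A$ and $A'$, with $\mathbb B$ the unit ball and $0\le\theta\le1$:
$$\Phi^{-1}(\gamma(A+\mathbb B))\ge\Phi^{-1}(\gamma(A))+1,$$
$$\Phi^{-1}(\gamma(\theta A+(1-\theta)A'))\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(A')).$$
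The first is the Gaussian isoperimetric inequality (Borell 1975), and the second is due to Ehrhard (1983).

Every half-space containing $\lambda_3C$ has measure at least $\Phi(1)$, so $\lambda_3C\supset\mathbb B$. Hence $2\lambda_3C\supset\lambda_3C+\mathbb B$, and the first inequality gives $\lambda_1\le2\lambda_3$. Write $t_i=1/\lambda_i$, and define $\lambda_2$ by $t_2=(t_1+3t_3)/4$. Then
$$t_2\ge\frac78\,t_3,\qquad\frac{\lambda_2-\lambda_3}{\lambda_1-\lambda_3}=\frac{t_1}{4t_2}\ge\frac17 .$$
By Ehrhard's inequality, the set $A=\{p:\lambda_3<\ell(p)<\lambda_2\}$ satisfies
$$\gamma(A)\ge\Phi(8/7)-\Phi(1)>0.032. \tag{4.5}$$

*Step 2: the stopped residual.* Put $\bar a=a/0.9$. By Lemma 4.2,
$$t\mapsto M(z,t)-\bar a(2t_3-t) \tag{4.6}$$
is strictly increasing. Let $t(z)$ be its zero in $[t_2,t_3]$ if there is one. Set $t(z)=t_2$ if it is positive on this interval, and $t(z)=t_3$ if it is negative there. Then $t(z)$ is continuous. From now on $p$, $\psi$, $\Delta$ and $L$ are evaluated at $\lambda=1/t(z)$. Define the continuous map $f(z)=p$.

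We claim that the range of $f$ contains $A$. Let $p_0\in A$. Residuals at $\lambda_2$ lie in the bounded set $\lambda_2K$, so $M(z,t_2)\to\infty$ as $\|z\|\to\infty$. Hence $t(z)=t_2$ on a sufficiently large sphere centred at $p_0$. On that sphere, (4.1) with $p'=p_0$ gives
$$\langle z-p_0,\ f(z)-p_0\rangle=\langle\psi,p-p_0\rangle+\|p-p_0\|^2\ge0 .$$
By Brouwer's fixed point theorem, a continuous vector field on a ball that nowhere points inward on the boundary has a zero. So $f(z)=p_0$ for some $z$.

*Step 3: the density ratio.* Let $z\in Z=f^{-1}(A)$. If $t(z)=t_2$, then $p$ is interior to $\lambda_2C$, and (4.1) forces $\psi=\Delta=0$. Then $M(z,t_2)=0$ and (4.6) is negative at $t_2$, a contradiction.

Hence $t=t(z)\in(t_2,t_3]$. By (4.6),
$$L\le\bar a\,(2t_3/t-1)\le\tfrac97\bar a,\qquad\text{and}\qquad L>\bar a\ \text{ if }t<t_3. \tag{4.7}$$
Lemma 4.1(ii) applies, since
$$\frac{1-\lambda/\lambda_2}{1-\lambda/\lambda_1}=\frac{t-t_2}{t-t_1}\le\frac{t_3-t_2}{t_3-t_1}=\frac14 .$$
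Consequently
$$\|\psi\|^2\le\tfrac97\bar a,\qquad\frac{\phi(f(z))}{\phi(z)}=\exp\big\{\langle p,\psi\rangle+\tfrac12\|\psi\|^2\big\}\le e^{4L/3}\le e^{2a}. \tag{4.8}$$

*Step 4: the Jacobian.* Split $Z$ into finitely many Borel pieces. A piece is specified by the face $F$ whose relative interior contains $\Pi(t(z)y)$, and by whether $t(z)=t_3$. We show that on each piece $f$ agrees with a smooth map defined on a neighbourhood of the piece. We write $f'$ for the derivative of that map.

Let $B$ be the restriction of $I-P_WP_F$ to $W$. It is symmetric, with eigenvalues in $[0,1]$. Its kernel contains $W\cap\operatorname{span}N_F$, so
$$\dim\ker B\ge\dim N_F-s. \tag{4.9}$$
On a piece with $t(z)=t_3$, the map $f$ is affine and $f'=B$.

On a piece with $t(z)<t_3$, replace $J$ by its affine extension from $F+N_F$. Then (4.6) is affine in $t$ with positive slope $\|U_Fy\|^2+\bar a$, so its zero is a smooth function of $z$. From $M=\langle y,J(ty)\rangle$ and $\psi=P_WJ(ty)/t$ we get
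$$\nabla_zM=t\,(P_WU_F^Ty+\psi),\qquad\partial_t\psi=(P_WU_Fy-\psi)/t .$$
Implicit differentiation of $f(z)=z-\psi$ gives
$$f'=B+\frac{(P_WU_Fy-\psi)(P_WU_F^Ty+\psi)^T}{\|U_Fy\|^2+\bar a}.$$
By (4.4), the Cauchy–Schwarz inequality and (4.8), the rank one term has norm at most
$$\frac{(\|U_Fy\|+\|\psi\|)^2}{\|U_Fy\|^2+\bar a}\le1+\frac{\|\psi\|^2}{\bar a}\le\frac{16}7 .$$
Now $\det(B+u_1u_2^T)=\det B+u_2^T\operatorname{adj}(B)u_1$, and $\|\operatorname{adj}(B)\|\le1$. On every piece, therefore,
$$|\det f'|\le23/7. \tag{4.10}$$

*Step 5: rejection.* Let $z\in Z$ have $\det f'\ne0$. If $z\in\lambda C$, then (2.5) gives $\psi=\Delta=0$. By (4.7) this forces $\lambda=\lambda_3$, so $f(z)=z\in\lambda_3C$, contrary to $f(z)\in A$. Thus $\lambda<\ell(z)$, and Lemma 4.1(i) applies.

If $t(z)=t_3$, then $B$ is nonsingular, and (4.9) gives $\dim N_F\le s$. By (2.3) and $D>0$, the point $z$ is rejected by condition 2.

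If $t(z)<t_3$, then a rank one perturbation of $B$ is nonsingular, and (4.9) gives $\dim N_F\le s+1$. By (2.3) and $D>0.9L>a$, the point $z$ is rejected by condition 3.

Finally, apply the change of variables inequality for smooth maps to each piece. It does not require injectivity. Using $f(Z)=A$, (4.5), (4.8) and (4.10), we obtain
$$0.032<\gamma(A)\le\int_Z|\det f'(z)|\,\phi(f(z))\,dz\le\frac{23}7\,e^{2a}\,\gamma\{z\text{ is rejected}\}.$$
Since $0.032\times7/23>1/110$, Lemma 2.1 completes the proof. □

The event $E_a$ refers only to the path, so the theorem also applies to criteria that do not use $\sigma^2$. In the next statement, $RSS$ is computed from the original response.

**Corollary 4.1.** *Assume (A) and let $s<k_{\max}<n$. Let $\hat\beta$ minimize one of the following over the Lasso solutions with $k\le k_{\max}$:*
$$RSS+2\hat\sigma^2k\quad(C_p),\qquad n\log RSS+2k\quad(\text{AIC}),\qquad RSS/(n-k)^2\quad(\text{GCV}).$$
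*For $C_p$, let $\hat\sigma^2\ge0$ be any estimator. For the other two, set $\hat\sigma^2=RSS(\hat\beta)/\{n-k(\hat\beta)\}$. Then for every $\kappa>0$,*
$$\Pr(\operatorname{sign}\hat\beta=\operatorname{sign}\beta)\le\Pr(E_{2\kappa})+\Pr(\hat\sigma^2>\kappa\sigma^2).$$
*Hence $\hat\beta$ is not sign consistent if $\Pr(\hat\sigma^2>\kappa\sigma^2)\to0$ for some fixed $\kappa$.*

*Proof.* Suppose the signs are correct. Under each criterion, no solution with at most $s$ variables has smaller $RSS$ than $\hat\beta$. Every solution with $s+1$ variables has $RSS\ge RSS(\hat\beta)-2\hat\sigma^2$. For AIC this uses $e^{-2/n}\ge1-2/(n-s)$, and for GCV it uses $\{1-1/(n-s)\}^2\ge1-2/(n-s)$. So $E_{2\kappa}$ holds unless $\hat\sigma^2>\kappa\sigma^2$. □

The signs can be dropped under a condition on the important covariates alone.

**Corollary 4.2.** *Assume (A), and suppose that $G^{-1}$ is diagonally dominant. Then the Lasso tuned by (2.1) has support $S$ with probability at most $1-e^{-2a}/110$.*

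*Proof.* A solution $b$ with support $S$ and signs $\zeta'$ satisfies $\tilde\beta=b_S+\lambda G^{-1}\zeta'$. Diagonal dominance gives $\zeta_i'(G^{-1}\zeta')_i\ge0$. Hence $\zeta'=\operatorname{sign}\tilde\beta$, which is a function of $w$. The proofs of Lemma 2.1 and Theorem 4.1 are conditional on $w$ and hold for any sign vector in place of $\zeta$. □

This covers orthogonal important covariates, and any standardized design with $s\le2$. The superfluous covariates are arbitrary. For a general design, an estimate with support $S$ and a wrong sign has
$$\|X(\hat\beta-\beta)\|^2\ge\min_{i\in S}\beta_i^2/g_i .$$
So our bounds apply to support recovery after adding the probability of a loss this large.

## 5 The Lars

The Lars and the Lasso coincide in orthogonal designs. In general the Lasso can drop variables and return to a small model, whereas the Lars cannot. This difference changes the answer.

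**Theorem 5.1.** *Assume (A), and let $m=\operatorname{rank}X-s$. The Lars tuned by (2.1) has support $S$ with probability at most $\Pr(\chi_m^2\le am)$.*

*Conversely, let $s=2$, $m\ge2$ and $n\ge m+3$. The supremum of its probability of sign recovery equals $\Pr(\chi^2_m\le am)$. Here the supremum is over $d$, $\beta$ and designs of rank $m+2$ with centred columns of unit length.*

*Proof.* The last step has $RSS=0$ and at most $s+m$ variables. Any fit with support $S$ has $RSS\ge\|z\|^2$. Selecting $S$ therefore requires $\|z\|^2\le am$, which proves the upper bound.

*Step 1: the design.* Take orthonormal $x_1,x_2$ and an $m$-dimensional space $W$ orthogonal to them, all orthogonal to the constant vector. Let $\beta_1=\beta_2=\theta>0$, so that $v=x_1+x_2$. Fix $0<\alpha<1/2$, $0<\delta<1/16$ and $p_0\in W$ with $\|p_0\|=1/2$.

Choose a maximal centrally symmetric $\delta$-separated subset of the unit sphere of $W$. It is a $\delta$-net. Apply a uniformly random orthogonal transformation, independent of the noise, and call the result $\mathcal N$. For each pair $\pm\nu\in\mathcal N$ include one column
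$$x_\nu=\alpha\nu-\tfrac12\langle\nu,p_0\rangle v+\kappa_\nu(x_1-x_2),$$
with $\kappa_\nu\ge0$ chosen to give unit length. Then $\langle x_\nu,v\rangle=-\langle\nu,p_0\rangle\in[-1/2,1/2]$, and
$$C=(p_0+K_0)/\alpha,\qquad K_0=\{p\in W:\langle p,\nu\rangle\le1\text{ for all }\nu\in\mathcal N\}.$$
In particular $\ell(z)\le2\alpha\|z\|$.

Fix the noise and let $\theta$ be large. The initial correlations are $\theta+O(1)$ for $x_1$ and $x_2$, and at most $\theta/2+O(1)$ in absolute value for the other columns. So $x_1$ and $x_2$ enter first, with positive signs, and $RSS_0$ and $RSS_1$ are of order $\theta^2$. During step 2 we have $u=v+tz$. This step ends at $t_*=1/\ell(z)$ with the correct signs and
$$RSS_2=RSS_*(z)\le(1+8\alpha^2)\|z\|^2. \tag{5.1}$$
The later motion of $u$ does not depend on $\theta$.

*Step 2: the path stays on a small facet.* Put $\bar u=\alpha(u-v)-p_0\in K_0$. Since $\mathcal N$ is a $\delta$-net, every $p\in K_0$ has
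$$\|p\|^2\le(1-\delta^2/2)^{-2}\le1+4\delta^2.$$
Hence, for any unit vector $\nu$,
$$p\in K_0,\ \langle p,\nu\rangle\ge1\quad\Longrightarrow\quad\|p-\nu\|\le2\delta. \tag{5.2}$$

Let $\nu_0$ be the point where the ray $\{\alpha tz-p_0:t>0\}$ meets the unit sphere. It does not depend on $\mathcal N$ or $\delta$. Almost surely $z$ is not parallel to $p_0$, and then $z_\perp=z-\langle z,\nu_0\rangle\nu_0\ne0$.

The point $\bar u(t_*)$ lies at or beyond $\nu_0$ on this ray, so $\langle\bar u(t_*),\nu_0\rangle\ge1$. By (5.2) it is within $2\delta$ of $\nu_0$. After $t_*$, the point $\bar u$ remains on the facet that it first met. By (5.2) again, it stays within $4\delta$ of $\bar u(t_*)$, and every normal that becomes active is within $8\delta$ of $\nu_0$.

Consider a step $k$ with $3\le k\le m+1$, ending at time $t$. Let $W_k\neq\{0\}$ be the orthogonal complement in $W$ of its $k-2$ active normals. By (2.4), the velocity on this step is $P_{W_k}z$. These subspaces decrease with $k$, so
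$$(t-t_*)\|P_{W_k}z\|^2\le\langle z,u(t)-u(t_*)\rangle\le4\delta\|z\|/\alpha. \tag{5.3}$$

*Step 3: the intermediate steps are short.* Condition on $z$. By comparison of volumes, at most $17^m$ points of $\mathcal N$ lie within $8\delta$ of $\nu_0$. For each nonempty subset of these points that does not span $W$, choose a unit vector $g\in W$ orthogonal to it. Then $|\langle g,\nu_0\rangle|\le8\delta<1/2$.

The law of $\mathcal N$ is unchanged if we apply an independent uniformly random orthogonal map $O$ fixing $\nu_0$. For each chosen $g$,
$$|\langle Og,z\rangle|\ge\tfrac12\|z_\perp\|\,|\xi|-8\delta\|z\|,$$
where $\xi$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{m-1}$. We have $\Pr(\xi=0)=0$, and the number of subsets is bounded in terms of $m$. A union bound shows that, with probability tending to one as $\delta\to0$,
$$\|P_{W_k}z\|\ge\delta^{1/4}\quad\text{for all }3\le k\le m+1.$$

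On this event (5.3) gives $t-t_*=O(\sqrt\delta)$. Since $RSS=\|u\|^2/t^2$, it follows that $RSS_2-RSS_k\to0$. So step 2 has a smaller criterion value than steps $3,\dots,m+1$. By (5.1), it also beats the last step if $(1+8\alpha^2)\|z\|^2<am$.

Integrate over $z$. Take $\alpha$ small, then $\delta$ small, and fix a realization of $\mathcal N$ that does at least as well as the average. Finally take $\theta$ large, which eliminates steps 0 and 1. The probability of sign recovery is then arbitrarily close to $\Pr(\chi_m^2\le am)$. □

Since $\Pr(\chi_m^2\le2m)\to1$, the Lars tuned by $C_p$ is sign consistent along a sequence of these designs. On each of them, Theorem 3.1(ii) limits the Lasso tuned by $C_p$ to a success probability of at most $0.843$ once $\theta$ is large.

## 6 Discussions

Under (A), Theorem 4.1 shows that $a\to\infty$ is necessary for sign consistency of the Lasso tuned by (2.1). No favourable correlation structure or signal strength can replace this requirement. Theorem 3.1 also limits how fast a consistent criterion can succeed. For BIC with known variance, $a=\log n$, and the error probability is at least of order $(n\log n)^{-1/2}$ whenever $R\le1/2$.

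For sign recovery with $C_p$ in place of the true loss, the general inconsistency anticipated by Leng, Lin & Wahba (2006) thus holds for the Lasso and fails for the Lars. The designs in Section 5 have very many nearly collinear columns, and they give no practical reason to prefer the Lars.

Two questions about the Lasso remain open. The constant in Theorem 4.1 is small, and we do not know whether (3.1) holds without its remainder for all $\beta$. We also do not know whether support recovery without signs obeys a universal bound when $G$ is arbitrary. Finally, our proofs use a search over the whole path and a criterion built from $RSS$ and model size. They do not cover a prescribed grid of penalties, $K$-fold cross validation or Forward Stagewise regression.
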